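# How Much Iteration Dependence Can Speed Up Quadratic Majorize-Minimize Algorithms: Blocks, Constraints, and Non-Isolated Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

The tangent majorants of a Majorize-Minimize (MM) algorithm may be redesigned at every iteration and may involve a changing subset of the variables. We ask how much faster such an algorithm can be than the best algorithm that uses one fixed curvature matrix on the same problem. We consider convex quadratic costs on a closed convex cone whose apex is an unconstrained minimizer. The majorants are quadratic and separable over given blocks of variables, and the diagonal blocks of the cost's Hessian are positive definite. Speed is measured by the number of iterations needed to reduce the cost by a factor $r^2$ from every starting point.

There are three main results. First, for each fixed $r\le 1/2$, the largest possible gain is of order $b+d+\ln(k+1)$. Here $b$ is the block size, $d$ is the number of constrained directions, and $k$ is the dimension of the set of minimizers. The number of variables and the conditioning play no further role. Second, for scalar blocks and no constraints, the largest gain is exactly $\Gamma_k\frac{1+r}{1-r}\ln\frac1r$ for every $k$ and every $r\in(0,1)$, apart from the rounding of iteration counts. Here $\Gamma_k$ is a Grothendieck-type constant, with $\Gamma_0=\pi/2$ and $\Gamma_k\sim2\ln k$. Third, the upper bounds hold locally for smooth non-quadratic costs and uniformly regular majorants, near a point where the gradient vanishes and the Hessian is as above. With an extra factor of two, the unconstrained bound also limits the gain of adaptive over random selection in coordinate descent and in Kaczmarz's method.

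## 1 Introduction

We study the speed of Majorize-Minimize (MM) algorithms for problems of the form

$$\min\ \Phi(\theta)\quad\text{s.t.}\quad\theta\in\Theta\subset\mathbb R^p. \tag{1.1}$$

An MM algorithm replaces $\Phi$ by a tangent majorant, that is, an upper bound that is exact at the current iterate. It then moves to the minimizer of that bound. The EM algorithm [2, 3] is the best known example, and many others appear in [4]. In tomography the majorants are usually separable, so that their minimization splits into small independent problems [3, 5, 6]. The price of this simplicity is often slow convergence.

One response is to let the majorant change from one iteration to the next. Fessler and Hero [7] alternated among blocks of variables, and Kim et al. [8] adapted separable curvatures to the progress of the algorithm. Jacobson and Fessler [1] gave a general convergence theory for iteration-dependent designs. They cited empirical evidence of faster convergence as a motivation, and they singled out constraint boundaries and non-isolated stationary points for attention. Their theory shows that the designer has much freedom, but it does not say what that freedom is worth.

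We determine its worth in the quadratic model of Section 2. The cost is a convex quadratic, the feasible set is a cone with its apex at an unconstrained minimizer, and the majorants are block-separable quadratics. Let $N_{\rm dep}(r)$ be the number of iterations needed to reduce the cost by the factor $r^2$ from every starting point, when the majorants may be chosen with full knowledge of the problem and the starting point. Let $N_{\rm fix}(r)$ be the same number for the best single curvature matrix. Write

$$\rho(r)=\frac{1+r}{1-r}\,\ln\frac1r .$$

Our first contribution is a comparison that holds on every problem in the model. For an absolute constant $C$,

$$N_{\rm fix}(r)\le\big\lceil C\,\big(b+d+\ln(k+1)\big)\,\rho(r)\,N_{\rm dep}(r)\big\rceil . \tag{1.2}$$

Here $b$ is the block size, $d$ is the number of constrained directions, and $k$ is the dimension of the set of minimizers. For each fixed $r\le1/2$, the order $b+d+\ln(k+1)$ is attained (Theorems 4.2 and 5.4). Thus, at fixed accuracy, a large gain has only three possible sources. Blocks and constraints contribute linearly, and non-isolated minimizers contribute logarithmically.

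Our second contribution is the exact gain for fully separable majorants without constraints. Up to rounding, it equals $\Gamma_k\rho(r)$ for every $k$ and $r$, where $\Gamma_0=\pi/2$ and $\Gamma_k\sim2\ln k$ (Theorem 5.2). At an isolated minimizer, for example, the largest gain is about $3.17$ for halving the cost and about $4.42$ for reducing it a hundredfold. The designs that approach these values move part of the error into an auxiliary direction and remove it later.

Our third contribution carries the upper bounds beyond the model. Theorem 6.1 treats non-quadratic, possibly non-convex costs near a point where the gradient vanishes and the Hessian is positive semidefinite, under uniform regularity conditions on the majorants. Corollary 4.3 treats coordinate descent on unconstrained quadratics and Kaczmarz's method on consistent systems. For these two methods, greedy selection is known to have a guarantee at least as good as that of fixed random sampling [9, 10]. We prove a converse that covers every selection rule, including rules that plan many steps ahead. Relatedly, the method of [11] adapts coordinatewise step sizes so as to compete with the best fixed diagonal matrix. Theorem 4.2 bounds how far any sequence of diagonal majorants can get ahead of the best fixed one.

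Several ingredients are classical. For orthogonal projections without constraints, Lemma 3.3 amounts to Gao's quantum union bound [12], in the sharp form of O'Donnell and Venkateswaran [13]. The value $\pi/2$ is the constant in the little Grothendieck inequality, and the use of a minimax theorem to turn such an inequality into a choice of weights is standard in factorization theory [14, 16]. Nemirovski, Roos and Terlaky [15] proved a bound of the same kind that is logarithmic in the number of quadratic constraints, which here would give $\ln p$, and they showed that this order is sharp. Grothendieck-type results for subspaces with a small annihilator go back to Kislyakov [17]. To our knowledge, the comparison (1.2) and the matching constructions are new.

Section 2 describes the algorithms, and Section 3 collects preliminaries. Section 4 proves the upper bounds, and Section 5 constructs problems that attain them. Section 6 treats non-quadratic costs, and Section 7 is a summary.

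## 2 Mathematical Description of the Algorithms

The coordinates of $\mathbb R^p$ are partitioned into blocks. For a block $B$, we write $\theta_B$ for a sub-vector and $H_{BB}$ for a diagonal block of a matrix. Until Section 6,

$$\Phi(\theta)=\tfrac12\|\theta\|_H^2,\qquad\|\theta\|_H^2=\theta^TH\theta,$$

and two regularity conditions are in force.

**(R1)** $H$ is symmetric positive semidefinite, and every $H_{BB}$ is positive definite.

**(R2)** $\Theta$ is a closed convex cone on which $\Phi$ is not identically zero.

The set of minimizers is $Z=\Theta\cap\ker H$. The largest subspace contained in $\Theta$ is $L=\Theta\cap(-\Theta)$. The problem has *type* $(b,d,k)$ if

- every block has at most $b$ coordinates,
- $p-\dim L\le d$, and
- $\dim Z\le k$.

For instance, $d$ homogeneous linear inequalities give $p-\dim L\le d$. The case $d=0$ is the unconstrained one.

Call a block-diagonal matrix $P\succeq0$ *admissible* if $H^{1/2}PH^{1/2}\preceq I$. Equivalent conditions are $P^{1/2}HP^{1/2}\preceq I$ and

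$$s^THs\le s^TP^\dagger s\qquad\forall s\in\operatorname{range}P, \tag{2.1}$$

where $P^\dagger$ is the pseudoinverse. Condition (2.1) says that the block-separable function

$$\phi(\theta+s;\theta)=\Phi(\theta)+\langle H\theta,s\rangle+\tfrac12s^TP^\dagger s$$

is a tangent majorant of $\Phi$ on all of $\theta+\operatorname{range}P$. The MM update is

$$\theta^+=\operatorname{argmin}\{\phi(x;\theta):x\in\Theta\cap(\theta+\operatorname{range}P)\}. \tag{2.2}$$

If $P$ is positive definite, this is a simultaneous update with curvature $P^{-1}$. Setting some blocks of $P$ to zero gives block alternation. Other singular matrices are limits of positive definite admissible ones, and we include them.

The admissible matrices form a convex set. It is compact, because $P_{BB}\preceq H_{BB}^{-1}$. Let $\mathcal P$ be a non-empty compact convex subset of it. Unless we say otherwise, $\mathcal P$ is the whole set. For $0<r<1$, define:

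- $N_{\rm dep}(r)$, the least $n$ such that for every $\theta^0\in\Theta$, some sequence $P^0,\dots,P^{n-1}\in\mathcal P$ gives $\|\theta^n\|_H\le r\|\theta^0\|_H$;
- $N_{\rm fix}(r)$, the least $n$ such that one $P\in\mathcal P$, used at every iteration, achieves this for every $\theta^0\in\Theta$.

The first definition covers every rule for choosing the majorants, and it charges nothing for making the choice. In particular, a curvature that varies with the expansion point counts as iteration-dependent. The *largest gain* is

$$G_r(b,d,k)=\sup\frac{N_{\rm fix}(r)-1}{N_{\rm dep}(r)} .$$

The supremum is over all dimensions $p$ and all problems of type $(b,d,k)$ with $N_{\rm dep}(r)<\infty$. Subtracting $1$ discounts the rounding of an iteration count to an integer.

## 3 Mathematical Preliminaries

### 3.1 General Background

The Euclidean norm and the associated operator norm are written $\|\cdot\|$. We put $\|g\|_\infty=\max_B\|g_B\|$, which is the usual maximum norm when the blocks are scalar. A *Euclidean seminorm* is the square root of a positive semidefinite quadratic form.

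**Definition 3.1** Let $\Gamma_{k,b}$ be the supremum of $\mathbb E|\xi|^2$ over

- all spaces $\mathbb R^p$ with blocks of size at most $b$,
- all subspaces $E\subset\mathbb R^p$ of codimension at most $k$,
- all Euclidean seminorms on $E$ with $|g|\le\|g\|_\infty$, and
- all random vectors $\xi\in E$ with $\mathbb E\,\xi_B\xi_B^T\preceq I$ for every block $B$.

We write $\Gamma_k=\Gamma_{k,1}$.

We use four known results.

*Little Grothendieck inequality* [14, Section 5]. Over the reals, $\Gamma_0=\pi/2$. This includes the optimality of the constant.

*John's theorem* [18]. Let $\mathcal B$ be a compact, convex, origin-symmetric set of dimension at most $k$. Then there are points $v_l\in\mathcal B$ and weights $\lambda_l\ge0$ with sum $1$ such that $\max_{v\in\mathcal B}\langle v,x\rangle^2\le k\sum_l\lambda_l\langle v_l,x\rangle^2$ for all $x$.

*Minimax theorem* [19]. Consider a convex family of continuous affine functions on a compact convex set. If each member is nonnegative somewhere, then all members are nonnegative at a common point.

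*Gaussian concentration* [20]. A centered Gaussian vector in $\mathbb R^b$ with covariance $\preceq I$ has norm exceeding $\sqrt b+u$ with probability at most $e^{-u^2/2}$, for $u\ge0$.

### 3.2 Basic Properties of the Update

Let $s=\theta^+-\theta$ in (2.2). Optimality gives $\langle H\theta+P^\dagger s,s\rangle\le0$. Together with (2.1), this yields

$$\|\theta\|_H^2-\|\theta^+\|_H^2=-2\langle H\theta,s\rangle-s^THs\ \ge\ s^TP^\dagger s. \tag{3.1}$$

Without constraints, the update is the linear map $I-PH$, and

$$H^{1/2}\theta^+=(I-H^{1/2}PH^{1/2})H^{1/2}\theta . \tag{3.2}$$

In that case, every product of updates is non-expansive for $\|\cdot\|_H$.

Let $Z^\circ=\{g:\langle g,z\rangle\le0\ \ \forall z\in Z\}$, and define

$$q(g)=\sup\{\langle g,\theta\rangle:\theta\in\Theta,\ \|\theta\|_H\le1\},\qquad\|g\|_{\mathcal P}=\max_{P\in\mathcal P}\sqrt{g^TPg}.$$

The function $q$ is nonnegative and sublinear. If $g\in Z^\circ$ and $q(g)<\infty$, then $\langle g,\theta\rangle\le q(g)\|\theta\|_H$ on $\Theta$. By the Cauchy–Schwarz inequality,

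$$q(H\theta)=\|\theta\|_H\qquad\forall\theta\in L. \tag{3.3}$$

### 3.3 Lemmas

Part (a) of the first lemma is a version of the familiar passage from quadratic growth to linear convergence (cf. [21]).

**Lemma 3.2 (Speed of a fixed design)**

(a) *Suppose that $P$ is admissible and that*

$$q(g)^2\le\kappa\,g^TPg\qquad\forall g\in Z^\circ. \tag{3.4}$$

*Then $\kappa\ge1$, and each update satisfies $\|\theta^+\|_H^2\le(1-1/\kappa)\|\theta\|_H^2$. Without constraints, $\|\theta^+\|_H\le(1-1/\kappa)\|\theta\|_H$.*

(b) *Let $\Theta=\mathbb R^p$ and $0<\lambda<1$. Suppose that a random vector $\theta$ with $0<\mathbb E\|\theta\|_H^2<\infty$ satisfies $\mathbb E\,\theta^THPH\theta\le\lambda\,\mathbb E\|\theta\|_H^2$ for every $P\in\mathcal P$. Then $N_{\rm fix}(r)\ge(1/\lambda-1)\ln(1/r)$.*

*Proof.* (a) Fix $\theta\in\Theta$. The set

$$Z+\{P^{1/2}v:\|v\|\le\sqrt\kappa\,\|\theta\|_H\}$$

is closed and convex. Its support function is $\sqrt{\kappa\,g^TPg}\,\|\theta\|_H$ on $Z^\circ$ and is infinite elsewhere. By (3.4), the set contains $\theta$. Hence there is $z\in Z$ with $\theta-z\in\operatorname{range}P$ and

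$$(\theta-z)^TP^\dagger(\theta-z)\le\kappa\|\theta\|_H^2 .$$

By (2.1), the left side is at least $\|\theta\|_H^2$. So (R2) gives $\kappa\ge1$, and the step $s=(z-\theta)/\kappa$ is feasible in (2.2). Therefore

$$\|\theta^+\|_H^2\le2\phi(\theta+s;\theta)\le(1-2/\kappa+1/\kappa)\|\theta\|_H^2 .$$

Without constraints, (3.3) and (3.4) show that the eigenvalues of $H^{1/2}PH^{1/2}$ on $\operatorname{range}H$ lie in $[1/\kappa,1]$. The last claim then follows from (3.2).

(b) For each $P\in\mathcal P$, the matrix $H^{1/2}PH^{1/2}$ has an eigenvalue at most $\lambda$ on $\operatorname{range}H$. By (3.2), success in $n$ iterations requires $(1-\lambda)^n\le r$. Now use $-\ln(1-\lambda)\le\lambda/(1-\lambda)$. □

The next lemma shows that a fast iteration-dependent design implies a weak form of (3.4), in which $P$ may depend on $g$.

**Lemma 3.3 (Speed limit)** *Suppose that $N_{\rm dep}(r)\le n$, and let $\alpha=\sqrt{n(1+r)/(1-r)}$. Then $q(g)\le\alpha\|g\|_{\mathcal P}$ for all $g\in Z^\circ$.*

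*Proof.* Start from any $\theta^0\in\Theta$, and concatenate successful runs of $n$ updates. The numbers $a_l=\|\theta^{ln}\|_H$ satisfy $a_{l+1}\le ra_l$. Equivalently, $a_l+a_{l+1}\le\frac{1+r}{1-r}(a_l-a_{l+1})$.

For $s\in\operatorname{range}P$, we have $\langle g,s\rangle^2\le(g^TPg)(s^TP^\dagger s)$. Using (3.1) and the Cauchy–Schwarz inequality over one run, we obtain, for every $g\in\mathbb R^p$,

$$|\langle g,\theta^{ln}-\theta^{(l+1)n}\rangle|\le\|g\|_{\mathcal P}\sqrt{n(a_l^2-a_{l+1}^2)}\le\alpha\|g\|_{\mathcal P}(a_l-a_{l+1}).$$

The right side is summable in $l$. Hence $\theta^{ln}$ converges, and its limit $z$ lies in $Z$. For $g\in Z^\circ$, summation gives

$$\langle g,\theta^0\rangle\le\langle g,\theta^0-z\rangle\le\alpha\|g\|_{\mathcal P}\|\theta^0\|_H .\qquad□$$

The last lemma estimates the constants of Definition 3.1. Part (a) adds a correction step to the classical truncation proof of Grothendieck's inequality (cf. [16, Chapter 1]). Part (b) is a standard covering argument.

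**Lemma 3.4 (Size of the constants)**

(a) *With $v=\sqrt{2\ln(k+1)}$,*

$$\sqrt{\Gamma_{k,b}}\le\frac{\sqrt b+v+3}{1-e^{-v-1}} .$$

(b) *$\Gamma_k/\ln k\to2$ as $k\to\infty$.*

*Proof.* (a) Fix $E$ and $|\cdot|$. Let $K$ be the supremum of $(\mathbb E|\xi|^2)^{1/2}$ over the random vectors allowed in Definition 3.1. It is finite, since $\mathbb E\|\xi\|^2\le p$. Only second moments matter, so it suffices to bound $\mathbb E|\xi|^2$ for centered Gaussian $\xi$.

Put $u=v+2$ and $t=\sqrt b+u$. Write $\xi=\xi'+\xi''$, where $\xi'_B$ is the projection of $\xi_B$ onto the ball of radius $t$. By Gaussian concentration,

$$\mathbb E\|\xi''_B\|^2\le\int_0^\infty2s\,e^{-(u+s)^2/2}\,ds\le2u^{-2}e^{-u^2/2}=:\tau^2 .$$

Since $u\ge2$ and $1+\sqrt k\le\sqrt{2(k+1)}$, we have $(1+\sqrt k)\tau\le e^{-v-1}$.

Let $\zeta$ be a measurable choice of a point of $E$ nearest to $\xi''$ in $\|\cdot\|_\infty$. Put $\Delta=\|\xi''-\zeta\|_\infty$. By duality,

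$$\Delta=\max_{w\in\mathcal B}\langle w,\xi''\rangle,\qquad\mathcal B=\Big\{w\in E^\perp:\sum_B\|w_B\|\le1\Big\}.$$

Minkowski's inequality gives $\mathbb E\langle w,\xi''\rangle^2\le\tau^2$ for each $w\in\mathcal B$. John's theorem then gives $\mathbb E\Delta^2\le k\tau^2$.

Both $\xi-\zeta$ and $\zeta$ lie in $E$. The first satisfies $|\xi-\zeta|\le t+\Delta$. The second satisfies $\mathbb E\|\zeta_B\|^2\le(1+\sqrt k)^2\tau^2$ for every $B$, so $(\mathbb E|\zeta|^2)^{1/2}\le Ke^{-v-1}$. Consequently,

$$K\le t+\sqrt k\,\tau+Ke^{-v-1}.$$

Since $\sqrt k\,\tau\le1$, this proves (a).

(b) The upper estimate follows from (a). For the lower estimate, fix $0<t<1/2$ and let

$$N=\big\lfloor2(1-t)\ln k\,/\,|\ln(1-t^2)|\big\rfloor .$$

Draw $u_1,\dots,u_k$ independently and uniformly from the unit sphere of $\mathbb R^N$. For a unit vector $y$, the density of $\langle u_1,y\rangle$ is proportional to $(1-s^2)^{(N-3)/2}$. Hence

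$$\Pr(\langle u_1,y\rangle\ge t)=(1-t^2)^{N/2+o(N)}=k^{-(1-t)+o(1)}.$$

Take a $t^2$-net of the sphere with at most $(3/t^2)^N$ points. The probability that some net point $y$ has $\max_j\langle u_j,y\rangle<t$ is at most $(3/t^2)^N\exp(-k^{t+o(1)})$, which tends to $0$. So for large $k$ there are unit vectors with

$$\max_j|\langle u_j,y\rangle|\ge(t-t^2)\|y\|\qquad\forall y\in\mathbb R^N. \tag{3.5}$$

In Definition 3.1, take $E=\{(\langle u_j,y\rangle)_j:y\in\mathbb R^N\}\subset\mathbb R^k$, with the norm $(t-t^2)\|y\|$. Let $y$ be standard Gaussian. This gives $\Gamma_k\ge N(t-t^2)^2$. Divide by $\ln k$, let $k\to\infty$, and then let $t\to0$. □

## 4 Replacing an Iteration-Dependent Design by a Fixed One

In this section we close the gap between Lemmas 3.2 and 3.3. The task is to find one matrix $P$ that serves all $g\in Z^\circ$, and this is where separability is used. For a problem of type $(b,d,k)$, put

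$$C_*=\big(\sqrt d+\sqrt{\Gamma_{k+d,\,b}}\,\big)^2 .$$

**Proposition 4.1 (One matrix for all directions)** *Suppose that $q(g)\le\alpha\|g\|_{\mathcal P}$ on $Z^\circ$. Then some $P\in\mathcal P$ satisfies (3.4) with $\kappa=C_*\alpha^2$.*

*Proof.* By the minimax theorem, it suffices to prove that

$$\mathbb E\,q(g)^2\le C_*\alpha^2\max_{P\in\mathcal P}\mathbb E\,g^TPg \tag{4.1}$$

for every random vector $g$ that takes finitely many values in $Z^\circ$. Let $Y=\mathbb E\,gg^T$. For $\eta>0$, define

$$W_B=(Y_{BB}+\eta I)^{-1/2},\qquad\|v\|_W=\max_B\|W_Bv_B\|,\qquad\beta^2=\max_{P\in\mathcal P}\operatorname{tr}\big(P(Y+\eta I)\big).$$

If $\|v\|_W\le1$, then $v_Bv_B^T\preceq Y_{BB}+\eta I$ for every $B$. Since each $P\in\mathcal P$ is block diagonal, it follows that $\|v\|_{\mathcal P}\le\beta$. Therefore

$$q(v)\le\alpha\beta\|v\|_W\qquad\forall v\in Z^\circ. \tag{4.2}$$

Consider the subspaces $E=HL$ and $F=(L\cap\ker H)^\perp$. We have $E\subset F$ and $\dim E=\dim L-\dim(L\cap\ker H)$. Thus $E$ has codimension at most $d$ in $F$. Because $L\cap\ker H\subset Z\subset\ker H$, it has codimension at most $k+d$ in $\mathbb R^p$, and

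$$Z^\circ\subset F,\qquad Z^\circ+E=Z^\circ .$$

By (3.3), $q$ is a Euclidean norm on $E$.

We split $g$ by linear regression. Let $Q$ be the orthogonal projection onto $F\cap E^\perp$. The components of $Qg$ span a space of random variables of dimension at most $d$. Let the entries of the vector $\zeta$ be an orthonormal basis of that space in $L^2$. Put

$$M=\mathbb E\,g\zeta^T,\qquad g'=M\zeta,\qquad g''=g-g',$$

with $g'=0$ if the space is trivial. Then $g'\in F$ and $Qg'=Qg$. Hence $g''\in E$, and so $g'\in Z^\circ$. Orthogonality in $L^2$ gives

$$Y=MM^T+\mathbb E\,g''g''^T. \tag{4.3}$$

Let $M_B$ consist of the rows of $M$ in block $B$. By (4.3), $\|W_BM_B\|\le1$, and thus $\|g'\|_W\le\|\zeta\|$. With (4.2), this gives

$$\mathbb E\,q(g')^2\le\alpha^2\beta^2d .$$

By (4.3) again, each $W_Bg''_B$ has second-moment matrix $\preceq I$. Apply Definition 3.1 to the norm $q/(\alpha\beta)$ on $E$, after the change of variables $v_B\mapsto W_Bv_B$. This gives

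$$\mathbb E\,q(g'')^2\le\alpha^2\beta^2\,\Gamma_{k+d,\,b}.$$

Since $q(g)\le q(g')+q(g'')$, Minkowski's inequality yields $\mathbb E\,q(g)^2\le C_*\alpha^2\beta^2$. Letting $\eta\to0$ proves (4.1). □

**Theorem 4.2 (Upper bound on every problem)** *Consider a problem of type $(b,d,k)$ satisfying (R1) and (R2), and any non-empty compact convex set $\mathcal P$ of admissible matrices. If $N_{\rm dep}(r)\le n$, then*

$$N_{\rm fix}(r)\le\lceil2C_*\,\rho(r)\,n\rceil .$$

*If there are no constraints, then*

$$N_{\rm fix}(r)\le\lceil\Gamma_{k,b}\,\rho(r)\,n\rceil .$$

*Proof.* Lemma 3.3 and Proposition 4.1 give a matrix $P\in\mathcal P$ that satisfies (3.4) with $\kappa=C_*n(1+r)/(1-r)$. By Lemma 3.2(a), $\lceil2\kappa\ln(1/r)\rceil$ iterations with this matrix suffice. Without constraints we may take $d=0$, and $\lceil\kappa\ln(1/r)\rceil$ iterations suffice. □

Together with Lemma 3.4(a) and the inequality $\ln(k+d+1)\le\ln(k+1)+d$, this proves (1.2).

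The freedom to choose $\mathcal P$ lets us compare methods that update only one coordinate at a time.

**Corollary 4.3 (Adaptive and random selection)** *Consider exact coordinate descent on an unconstrained problem of type $(1,0,k)$. Suppose that from every starting point, some sequence of $n$ coordinates reduces $\|\theta\|_H$ by the factor $r$. Then there is one probability distribution on the coordinates such that independent sampling gives*

$$\mathbb E\|\theta^i\|_H^2\le r^2\|\theta^0\|_H^2\qquad\text{for all }\theta^0\text{ and all }i\ge2\Gamma_k\rho(r)n .$$

*Proof.* Let $\mathcal P$ be the convex hull of the matrices $e_je_j^T/H_{jj}$, which produce the exact coordinate steps. Take $P$ and $\kappa$ from the proof of Theorem 4.2. Sample coordinate $j$ with probability $H_{jj}P_{jj}$. With $g=H\theta$, the expected decrease of $\|\theta\|_H^2$ in one step is $g^TPg\ge\|\theta\|_H^2/\kappa$. □

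**Remark 4.4 (Kaczmarz's method)** Kaczmarz's method for a consistent system whose matrix $A$ has no zero rows is coordinate descent with $H=AA^T$. Here $\|\theta\|_H$ is the distance to the solution set, and $k$ is the number of rows minus the rank. So at fixed accuracy, the gain of any row selection rule over the best fixed sampling is at most logarithmic in the number of redundant equations.

This order is attained. Take the rows from (3.5) with $t=1/4$. Greedy selection then contracts the error by an absolute constant at each step. Under sampling probabilities $\lambda_j$, the mean error evolves by $I-\sum_j\lambda_ju_ju_j^T$. This matrix has an eigenvalue at least $1-1/N$, and $N$ is of order $\ln k$.

## 5 Problems on Which Iteration Dependence Gains the Most

We first show that the unconstrained bound of Theorem 4.2 is exact for scalar blocks. The construction embeds a small least-squares problem in a large, badly conditioned one. In the large problem, MM can be made to follow prescribed descending paths of the small one.

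Let $A$ be a matrix with $\ell$ columns, let $m\ge1$ be an integer, and let $p=2\ell m$. Index the coordinates of $\mathbb R^p$ by triples $(a,\pm,c)$, with $1\le a\le\ell$ and $1\le c\le m$. Define

$$(V\theta)_a=\sum_c(\theta_{a,+,c}-\theta_{a,-,c}),\qquad U=\frac{V^T}{2m}.$$

Then $VU=I$ and $V\mathbf 1=0$, where $\mathbf 1$ is the vector of ones. For $0<\eta\le1$ and $\varepsilon>0$ with $2m\varepsilon\|A\|^2\le\eta$, put

$$H=\mathbf 1\mathbf 1^T+\eta(I-UV)+\varepsilon V^TA^TAV. \tag{5.1}$$

The subspaces $\operatorname{range}U$ and $\ker V$ are orthogonal complements, and both are invariant under $H$. On $\ker V$, we have $H\succeq\eta I$. Moreover,

$$HU=\varepsilon V^TA^TA,\qquad\|Uz\|_H=\sqrt\varepsilon\,\|Az\|,\qquad\ker H=U\ker A. \tag{5.2}$$

Since $0\preceq H-\mathbf 1\mathbf 1^T\preceq\eta I$, every diagonal $P\succeq0$ satisfies

$$\operatorname{tr}P\le\frac1{1+\eta}\ \Longrightarrow\ P\text{ is admissible}\ \Longrightarrow\ \operatorname{tr}P\le1. \tag{5.3}$$

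The following proposition is the core of the construction. Its iterates alternately raise and lower the sum $\mathbf 1^T\theta$. The two-step zigzag that shows tightness in [13, Section 3.6] is the simplest motion of this kind.

**Proposition 5.1 (Following a segment)** *Suppose that $z,u\in\mathbb R^\ell$ and $T>0$ satisfy $u\ne0$ and*

$$\frac{-\langle Az,Au\rangle}{\|u\|_1}>\frac{\|u\|_1}{2T}+\|A^TAu\|_\infty . \tag{5.4}$$

*Fix $m$ sufficiently large and $\eta$ sufficiently small, with thresholds that depend only on $A,z,u,T$. Then, as $\varepsilon\to0$, there is a product $\mathcal T$ of $T/\varepsilon+O(1)$ matrices $I-PH$, each with $P$ diagonal and admissible, such that*

$$\|\mathcal TUz-U(z+u)\|_H=O(\varepsilon).$$

*Proof.* With the convention $\operatorname{sgn}0=1$, put

$$\sigma=\frac{\|u\|_1}T,\qquad\nu_a=-\operatorname{sgn}(u_a)(A^TAz)_a,\qquad\bar\nu=\frac{\sum_a|u_a|\nu_a}{\|u\|_1}.$$

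Condition (5.4) says that $\delta=\bar\nu-\sigma/2-\|A^TAu\|_\infty$ is positive.

Call the coordinate $(a,\pm,c)$ *rising* if its sign is $\operatorname{sgn}u_a$, and *falling* otherwise. The corresponding entry of $Uu$ is $|u_a|/(2m)$ in the first case and $-|u_a|/(2m)$ in the second. The corresponding entry of $V^TA^TAz$ is $-\nu_a$ in the first case and $\nu_a$ in the second.

*Step 1: Groups.* For an integer $R\ge2$ and $e=1,\dots,R$, put

$$h_e=\Big(e-\frac{R+1}2\Big)\sigma,\qquad\mu_a(e)=\frac1R+(\nu_a-\bar\nu)\frac{h_e}{\sum_{e'}h_{e'}^2}.$$

The last fraction is $O(R^{-2})$, so we can fix $R$ such that every $\mu_a(e)$ is nonnegative. Then each $\mu_a$ is a probability vector, and

$$\sum_e\mu_a(e)h_e=\nu_a-\bar\nu,\qquad\sum_a|u_a|\mu_a(e)=\frac{\|u\|_1}R. \tag{5.5}$$

For each $a$, assign to $c=1,\dots,m$ a group number $e(a,c)$, using each number $e$ within one of $m\mu_a(e)$ times. Both coordinates $(a,\pm,c)$ belong to group $e(a,c)$.

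Below, $\omega$ denotes any quantity that is $O(1/m+\eta+\varepsilon)$, with a constant depending only on $A,z,u,T$. By (5.5),

$$\bar h_a:=\frac1m\sum_ch_{e(a,c)}=\nu_a-\bar\nu+\omega .$$

*Step 2: A small offset.* Define $f\in\mathbb R^p$ by

$$f_{a,\pm,c}=\begin{cases}-(h_{e(a,c)}-\bar h_a)-R\sigma/2&\text{at rising coordinates},\\ \phantom{-}(h_{e(a,c)}-\bar h_a)-R\sigma/2&\text{at falling coordinates}.\end{cases}$$

Then $Vf=0$. So there is $w\in\ker V$ with $Hw=\varepsilon f$, and $\|w\|_H\le\varepsilon\|f\|/\sqrt\eta$.

*Step 3: A prescribed sequence.* Start at $Uz+w$, and perform $K=\lceil T/(2R\varepsilon)\rceil$ cycles of $2R$ steps each. In the first half of a cycle, for $e=1,\dots,R$, increase each rising coordinate of group $e$ by $|u_a|/(2mK)$. In the second half, for $e=1,\dots,R$, decrease each falling coordinate of group $e$ by $|u_a|/(2mK)$.

A cycle adds $Uu/K$, so the sequence ends at $U(z+u)+w$. By (5.5), each step $s$ has

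$$\|s\|_1=\varepsilon(\sigma+\omega). \tag{5.6}$$

*Step 4: Every step is an MM update.* Before a given step, the point has the form $\theta=U(z+tu)+w+v$. Here $0\le t\le1$, and $v$ is the sum of the earlier steps of the current cycle. In particular, $\|v\|_1\le\|u\|_1/K\le2R\sigma\varepsilon$. The gradient is

$$g=H\theta=\varepsilon V^TA^TA(z+tu)+\varepsilon f+(\mathbf 1^Tv)\mathbf 1+(H-\mathbf 1\mathbf 1^T)v .$$

Each entry of the last term is at most $\eta\|v\|_1$ in absolute value, so it has the form $\varepsilon\omega$. By (5.6),

$$\frac{\mathbf 1^Tv}\varepsilon=\begin{cases}R\sigma/2+h_e-\sigma/2+\omega&\text{before rising step }e,\\ R\sigma/2-h_e+\sigma/2+\omega&\text{before falling step }e.\end{cases}$$

At a coordinate $j$ that is about to move, the terms $h_e$ and $R\sigma/2$ cancel against those in $f_j$. For a rising coordinate, this leaves

$$g_j/\varepsilon\le-\nu_a+\bar h_a-\sigma/2+\|A^TAu\|_\infty+\omega=-(\sigma+\delta)+\omega .$$

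For a falling coordinate, the same calculation gives $g_j/\varepsilon\ge\sigma+\delta+\omega$.

Suppose now that $1/m$, $\eta$ and $\varepsilon$ are small. Then $s_j$ and $g_j$ have opposite signs whenever $s_j\ne0$. Set $P_{jj}=-s_j/g_j$ at those coordinates, and $P_{jj}=0$ elsewhere. Then $s=-PH\theta$, and

$$\operatorname{tr}P\le\frac{\sigma+\omega}{\sigma+\delta+\omega}\le\frac1{1+\eta}.$$

By (5.3), $P$ is admissible.

The product $\mathcal T$ of these $2RK$ updates maps $Uz+w$ to $U(z+u)+w$. It is linear and non-expansive, so

$$\|\mathcal TUz-U(z+u)\|_H=\|w-\mathcal Tw\|_H\le2\|w\|_H=O(\varepsilon).\qquad□$$

**Theorem 5.2 (Exact gain for separable majorants)** *For every integer $k\ge0$ and every $r\in(0,1)$,*

$$G_r(1,0,k)=\Gamma_k\,\frac{1+r}{1-r}\,\ln\frac1r .$$

*Here $\Gamma_0=\pi/2$, and $\Gamma_k\sim2\ln k$ as $k\to\infty$.*

*Proof.* Theorem 4.2 gives the upper bound. The statements about $\Gamma_k$ come from Section 3.1 and Lemma 3.4(b). It remains to prove the lower bound.

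*Step 1: The small problem.* Take data $E$, $|\cdot|$, $\xi$ as in Definition 3.1, with scalar blocks and with $\gamma=\mathbb E|\xi|^2$ close to $\Gamma_k$. We may assume that $|\cdot|$ is a norm, by mixing its square with a small multiple of the mean square of the coordinates.

Let $N=\dim E$, and let $A_0^T$ be an isometry from $\mathbb R^N$ onto $(E,|\cdot|)$. Then $\dim\ker A_0\le k$, and $\|y\|\le\|A_0^Ty\|_\infty$ for all $y$. By duality,

$$\text{every }y\in\mathbb R^N\text{ equals }A_0x\text{ for some }x\text{ with }\|x\|_1\le\|y\|. \tag{5.7}$$

Add one auxiliary coordinate by putting $A=\operatorname{diag}(A_0,\Lambda)$, where the scalar $\Lambda>0$ is chosen below. By (5.2), the unconstrained problem with Hessian (5.1) has type $(1,0,k)$.

*Step 2: Fixed designs are slow.* Write $\xi=A_0^Ty$, and let $\theta=UA^\dagger(y,0)$. By (5.2), $\mathbb E\|\theta\|_H^2=\varepsilon\gamma$. Each entry of $H\theta$ is $\pm\varepsilon\xi_a$ or $0$. So (5.3) gives $\mathbb E\,\theta^THPH\theta\le\varepsilon^2$ for every admissible $P$. By Lemma 3.2(b),

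$$N_{\rm fix}(r)\ge(\gamma/\varepsilon-1)\ln(1/r). \tag{5.8}$$

*Step 3: Paths.* Fix $0<r_1<r$ and $T>(1-r_1)/(1+r_1)$. Put $\beta=(r-r_1)/2$. Choose a finite $\beta$-net of the unit sphere of $\mathbb R^{N+1}$, consisting of points $(y,y_*)$ whose last coordinate $y_*$ is not zero.

For each net point, take $x$ from (5.7). For $0\le t\le1$, put

$$\chi(t)=1-(1-r_1)t,\qquad\psi(t)=\operatorname{sgn}(y_*)\sqrt{1-(1-r_1^2)t-\chi(t)^2\|y\|^2},$$

$$z(t)=\big(\chi(t)x,\ \psi(t)/\Lambda\big).$$

By convexity, $\chi(t)^2\le1-(1-r_1^2)t$. So the expression under the square root is at least $r_1^2y_*^2>0$, and $\psi$ is smooth. By construction,

$$Az(0)=(y,y_*),\qquad\|Az(t)\|^2=1-(1-r_1^2)t,\qquad-\langle Az(t),Az'(t)\rangle=\frac{1-r_1^2}2 .$$

In particular, $z'(t)$ never vanishes.

We have $\|z'(t)\|_1\le1-r_1+|\psi'(t)|/\Lambda$, and $(1-r_1)^2<T(1-r_1^2)$. Choose $\Lambda$ so large that $\|z'(t)\|_1^2<T(1-r_1^2)$ on all of the finitely many paths. Equivalently,

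$$\frac{-\langle Az(t),Az'(t)\rangle}{\|z'(t)\|_1}>\frac{\|z'(t)\|_1}{2T}\qquad(0\le t\le1).$$

Divide $[0,1]$ into $J$ equal intervals. The chord that starts at $z(t)$ is $u=z'(t)/J+O(J^{-2})$, uniformly in $t$. So for large $J$, every chord satisfies (5.4) with $T/J$ in place of $T$.

Fix such a $J$. Then fix $m$ and $\eta$ so that Proposition 5.1 applies to all of the finitely many chords. Compose the resulting products along each path. By non-expansiveness, this gives a product $\mathcal T$ of $T/\varepsilon+O(1)$ updates with

$$\|\mathcal TUz(0)\|_H\le\|Uz(1)\|_H+O(\varepsilon)=r_1\sqrt\varepsilon+O(\varepsilon). \tag{5.9}$$

*Step 4: Arbitrary starting points.* Starting from any $\theta^0$, first perform $\lceil\varepsilon^{-1/2}\rceil$ updates with the admissible matrix $I/(p+1)$. Each one preserves the splitting $\operatorname{range}U\oplus\ker V$ and contracts the second component by the factor $1-\eta/(p+1)$. So we reach a point $Uz+\theta'$ with

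$$\|Uz\|_H\le\|\theta^0\|_H,\qquad\|\theta'\|_H\le o(1)\,\|\theta^0\|_H,$$

uniformly in $\theta^0$ as $\varepsilon\to0$.

If $Az=0$, no more updates are needed. Otherwise, rescale so that $\|Az\|=1$. Choose a net point within $\beta$ of $Az$, and apply its product $\mathcal T$. By (5.2) and (5.9),

$$\|\mathcal T(Uz+\theta')\|_H\le(r_1+\beta+o(1))\|\theta^0\|_H\le r\|\theta^0\|_H$$

for small $\varepsilon$. Hence $N_{\rm dep}(r)\le(T+o(1))/\varepsilon$.

Combining this with (5.8) gives $G_r(1,0,k)\ge\gamma\ln(1/r)/T$. Finally, let $\gamma\to\Gamma_k$, $r_1\to r$ and $T\to(1-r)/(1+r)$. □

**Remark 5.3 (The auxiliary coordinate)** Along the paths of Step 3, the original coordinates move at constant speed while the cost falls at a constant rate. Both are needed for near-equality in Lemma 3.3. On a straight path to the minimizer they are incompatible, because the cost is quadratic. The auxiliary coordinate stores the difference and releases it later. Since $T$ can be taken below $1$ for every $r$, these designs avoid the factor $\ln(1/r)$ in (5.8). The problem on which they do so depends on $r$.

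We now add blocks and constraints.

**Theorem 5.4 (Order of the largest gain)** *There are absolute constants $c,C>0$ such that, for all integers $b\ge1$ and $d,k\ge0$, and all $0<r\le1/2$,*

$$c\,\big(b+d+\ln(k+1)\big)\le G_r(b,d,k)\le C\,\big(b+d+\ln(k+1)\big)\ln\frac1r .$$

*Proof.* The upper bound follows from (1.2), since $\rho(r)\le3\ln(1/r)$. The function $G_r$ is nondecreasing in each argument, so the three parameters can be treated separately for the lower bound. Since $\rho(r)\ge2$, Theorem 5.2 gives $G_r(1,0,k)\ge c\,(1+\ln(k+1))$.

*Constraints.* Let $d\ge2$, let $\Theta$ be the nonnegative orthant of $\mathbb R^d$, and let $H=\mathbf 1\mathbf 1^T$. This problem has type $(1,d,0)$. A diagonal $P\succeq0$ is admissible exactly when $\operatorname{tr}P\le1$.

The choice $P=\operatorname{diag}(\theta)/\mathbf 1^T\theta$, which is the ISRA update [22], reaches the minimizer in one step. On the other hand, every fixed $P$ has an entry $P_{jj}\le1/d$. From $\theta^0=e_j$, its iterates are $(1-P_{jj})^ie_j$. Hence

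$$G_r(1,d,0)\ge(d-1)\ln(1/r)-1 .$$

*Blocks.* Take $M=2^bb!$ blocks of size $b$, one for each signed permutation matrix $O_B$. Then

$$\sum_BO_B=0,\qquad\sum_BO_Bvv^TO_B^T=\frac Mb\|v\|^2I .$$

Let $X\theta=\sum_B\theta_B$ and $\mathcal W=\{(O_Bv)_B:v\in\mathbb R^b\}$. Let $\Pi$ be the orthogonal projection onto $\mathcal W^\perp$. For $0<\varepsilon<1$, consider the unconstrained problem with

$$H=X^TX+\Pi+\varepsilon I .$$

It has type $(b,0,0)$. On $\mathcal W$ we have $H=\varepsilon I$, and on the invariant subspace $\mathcal W^\perp$ we have $H\succeq I$.

Every admissible $P$ satisfies $\sum_BP_{BB}=XPX^T\preceq I$, so $\operatorname{tr}P\le b$. Take $\theta=(O_Bv)_B$ with $v$ standard Gaussian. Then $\mathbb E\,\theta^THPH\theta\le\varepsilon^2b$ and $\mathbb E\|\theta\|_H^2=\varepsilon Mb$. By Lemma 3.2(b),

$$N_{\rm fix}(r)\ge(M/\varepsilon-1)\ln(1/r).$$

For an iteration-dependent design, first perform $\lceil\varepsilon^{-1/2}\rceil$ updates with $I/\|H\|$. This makes the component in $\mathcal W^\perp$ negligible, as in Step 4 above. The component in $\mathcal W$ is a multiple of $(O_Bv)_B$ for some unit vector $v$. From then on, use

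$$P_{BB}=\frac b{2M}\,O_Bvv^TO_B^T .$$

This matrix is admissible, because $\|XPX^T\|=1/2$ and $\|\Pi+\varepsilon I\|\,\|P\|\le b/M\le1/2$. Each update multiplies the component in $\mathcal W$ by $1-\varepsilon b/(2M)$. The contribution of the other component stays negligible, by non-expansiveness. Hence

$$N_{\rm dep}(r)\le(1+o(1))\frac{2M}{\varepsilon b}\ln\frac1r .$$

Letting $\varepsilon\to0$ gives $G_r(b,0,0)\ge b/2$. The three lower bounds together prove the theorem. □

## 6 Local Behavior for Non-Quadratic Costs

We return to the general problem (1.1) and to MM algorithms in the sense of [1]. Iteration $i$ selects a set $S^i$ of blocks and minimizes a tangent majorant $\phi^i(\cdot;\theta^i)$ in those blocks, holding the others fixed. The rule that selects the blocks and the majorants is arbitrary, subject to the following conditions near a point $\theta^*\in\Theta$.

**(C1)** *Local model.* $\Theta$ is a Cartesian product of closed convex sets, one for each block. The cost $\Phi$ is twice continuously differentiable near $\theta^*$, and $\nabla\Phi(\theta^*)=0$. The Hessian $H=\nabla^2\Phi(\theta^*)$ and the tangent cone $\Theta_0$ of $\Theta$ at $\theta^*$ satisfy (R1) and (R2), and they form a problem of type $(b,d,k)$.

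**(C2)** *Regular majorants.* Each majorant is a sum of convex functions of single blocks. Its domain is convex and contains all feasible points within a fixed distance of the expansion point. Within that distance, the majorants are twice continuously differentiable. Their Hessians there lie between $\gamma^-I$ and $\gamma^+I$, with $\gamma^->0$, and have a common modulus of continuity. These bounds do not depend on the iteration or the starting point.

**(C3)** *Tangency.* At the expansion point, and in the selected blocks, each majorant has the same gradient as $\Phi$, and its Hessian dominates that of $\Phi$. At interior expansion points this follows from majorization.

Say that an algorithm *attains the factor $r$ in $n$ iterations at $\theta^*$* if

$$\limsup\frac{\Phi(\theta^n)-\Phi(\theta^*)}{\Phi(\theta^0)-\Phi(\theta^*)}\le r^2$$

along every sequence of feasible starting points $\theta^0\to\theta^*$ for which $(\theta^0-\theta^*)/\|\theta^0-\theta^*\|$ converges to a vector outside $\ker H$.

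**Theorem 6.1 (Local comparison)** *Suppose that (C1)–(C3) hold and that the algorithm attains the factor $r$ in $n$ iterations at $\theta^*$. Then there is a positive definite block-diagonal matrix $D$ with the following properties.*

(a) *The tangent quadratics with curvature $D$ majorize $\Phi$ on a neighborhood of $\theta^*$.*

(b) *The MM algorithm that uses them attains the factor $r$ at $\theta^*$ in $\lceil2C_*\rho(r)n\rceil$ iterations. If $\theta^*$ is an interior point, $\lceil\Gamma_{k,b}\rho(r)n\rceil$ iterations suffice.*

*Proof.* Let $x^0\in\Theta_0$ be a unit vector outside $\ker H$. Choose feasible starting points with $t=\|\theta^0-\theta^*\|\to0$ and $(\theta^0-\theta^*)/t\to x^0$.

By (C2) and (C3), a step from a point $\theta^i$ near $\theta^*$ has length at most $2\|\nabla\Phi(\theta^i)\|/\gamma^-$. By induction, $\theta^i-\theta^*=O(t)$ for $i\le n$. Pass to a subsequence along which

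- the sets $S^i$ are constant,
- the Hessians of the majorants at their expansion points converge to matrices $D^i$, and
- the vectors $(\theta^i-\theta^*)/t$ converge to points $x^i\in\Theta_0$.

Let $P^i$ be $(D^i)^{-1}$, padded with zero blocks. It is block diagonal by (C2) and admissible by (C3).

In the rescaled variable, the increments of the $i$th majorant, divided by $t^2$, converge uniformly on bounded feasible sets to $\langle Hx^i,s\rangle+\frac12s^TD^is$. The rescaled feasible sets of the selected blocks increase as $t\to0$, and their union is dense in the corresponding factor of $\Theta_0$. Hence $x^{i+1}$ is the update (2.2) of $x^i$ for the problem $(H,\Theta_0)$ and the matrix $P^i$. Also,

$$\Phi(\theta^i)-\Phi(\theta^*)=\tfrac12t^2\big(\|x^i\|_H^2+o(1)\big).$$

The hypothesis therefore gives $\|x^n\|_H\le r\|x^0\|_H$. Starting points in $\ker H$ satisfy this inequality trivially. By homogeneity, $N_{\rm dep}(r)\le n$ for the quadratic problem.

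Take $P$ and $\kappa$ from the proof of Theorem 4.2. For small $\eta>0$, put

$$P'=(1-2\eta)P+\eta I/\|H\|,\qquad D=(P')^{-1}.$$

Then $H\preceq(1-\eta)D$. So $D$ dominates $\nabla^2\Phi$ on a ball around $\theta^*$, which proves (a).

The matrix $P'$ satisfies (3.4) with $\kappa/(1-2\eta)$ in place of $\kappa$. For small $\eta$, we have $1-(1-2\eta)/\kappa\le e^{-1/\kappa}$. By Lemma 3.2(a), $P'$ achieves the iteration counts in (b) on the quadratic problem. The rescaling argument above, applied to the algorithm with curvature $D$, transfers these counts to $\Phi$. □

**Remark 6.2 (Constraints with positive multipliers)** Let $\Theta$ be the nonnegative orthant, and let the blocks be scalar. A convex majorant with matching gradient does not move a coordinate that is zero and has a positive partial derivative. At a stationary point with nonzero gradient, one can therefore restrict the problem to the face on which those coordinates vanish. If the restricted problem satisfies (C1)–(C3), Theorem 6.1 applies to starting points on that face. The number $d$ then counts only the active constraints whose multipliers are zero.

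## 7 Summary

We have compared iteration-dependent and fixed MM designs on the same problem, for convex quadratic costs on cones and block-separable quadratic majorants. At any fixed accuracy $r\le1/2$, the largest gain is of order $b+d+\ln(k+1)$. For scalar blocks without constraints, it is exactly $\Gamma_k\rho(r)$ at every accuracy, up to rounding. The upper bounds rest on Proposition 4.1, which extracts one curvature matrix from an arbitrary adaptive design. The exact lower bound rests on Proposition 5.1, which steers MM along a prescribed path. Theorem 6.1 transfers the upper bounds to the local behavior of smooth costs under (C1)–(C3).

The comparison concerns the worst starting point of each problem, and a particular starting point may benefit more. The fixed design is the best one for the problem, and the cost of finding it is not counted. Momentum and over-relaxation lie outside the class of algorithms studied. The exact gain for $b>1$ or $d>0$ remains open, as does a global comparison for non-quadratic costs such as the Poisson likelihood.
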